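\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\frakB}{\mathfrak{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Global identification and optimal rates for penalized maximum
likelihood estimation of a drift from snapshots}
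\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a gradient drift from the positions of independent
diffusing particles at a finite time. Dunker and Hohage bounded the risk of
penalized maximum likelihood and Newton-type estimators under a source condition
and a tangential cone condition. They verified these conditions only at
equilibrium, only locally, and with an unspecified rate function. We prove
explicit, minimax optimal rates at finite times in every dimension. For one
snapshot the rates hold locally at all times outside a discrete set, and globally
at large times. For two snapshots at arbitrary times they hold globally for an
open and dense set of drifts. The reason is a new uniqueness theorem: a rough
potential, such as almost every sample of a Gaussian field of finite smoothness,
is determined by any two distinct snapshots, even if the observation times and
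initial distributions are unknown.
\end{abstract}

\section{Introduction}\label{sec:intro}

A population of particles moving independently in a bounded domain
$D\subset\R^d$ is commonly described by a stochastic differential equation
\[
d\mathbf X_t=(\mu+\Div a)(\mathbf X_t)\,dt+\sigma(\mathbf X_t)\,d\mathbf W_t,
\qquad a:=\tfrac12\sigma\sigma^\top,
\]
with conormal reflection at $\partial D$. If $\mathbf X_0$ has distribution
$\nu$, the density $u_t$ of $\mathbf X_t$ solves the Fokker-Planck equation
\begin{equation}\label{eq:FP}
\partial_tu=\Div(a\nabla u-\mu u),\qquad
(a\nabla u-\mu u)\cdot\mathbf n=0\ \text{ on }\partial D,\qquad u_0=\nu .
\end{equation}
We regard $\sigma$ as known and want to recover a drift of the form
$\mu=a\nabla\phi$ with $\int_D\phi\,dx=0$. For $d=1$ every drift has this form.
For $d\ge2$ some restriction is needed already at equilibrium, because a
stationary density $u$ does not change if a compactly supported field $h$ with
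$\Div(uh)=0$ is added to $\mu$.

We call $u_T$ a \emph{snapshot} and consider two designs.
\begin{enumerate}
\item \emph{One snapshot} ($J=1$). The particles start from a known
distribution $\nu_1=\nu$, and $n$ of them are observed at time $T_1=T$. The value
$T=\infty$ stands for the stationary density.
\item \emph{Two snapshots} ($J=2$). Two independent groups of $n$ particles start
from $\nu_1,\nu_2$ and are observed at times $T_1,T_2\in(0,\infty)$. Either
$\nu_1=\nu_2$ and $T_1<T_2$, or $T_1=T_2$ and $\nu_1\ne\nu_2$.
\end{enumerate}
No particle is seen twice. The forward operator $F$ maps $\phi$ to the vector of
the $J$ snapshots. With the empirical measures $\Phi_n^j$ of the samples and a
fixed shift $\tau\ge0$, the data fidelity term is
\[
\calS(v):=\sum_{j=1}^J\Big(\int_Dv_j\,dx-\int_D\ln(v_j+\tau)\,(d\Phi^j_n+\tau\,dx)\Big).
\]
For $\tau=0$ this is the negative log-likelihood, up to normalization. We analyze
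the two estimators of Dunker \& Hohage \cite{DH} on a convex set $\frakB$, namely
Tikhonov regularization
\begin{equation}\label{eq:Tikh}
\widehat\phi_\alpha\in\argmin_{\phi\in\frakB}
\big[\calS(F(\phi))+\alpha\|\phi\|_{H^s}^2\big]
\end{equation}
and the iteratively regularized Newton method
\begin{equation}\label{eq:Newton}
\widehat\phi_k\in\argmin_{\phi\in\frakB}\big[\calS\big(F(\widehat\phi_{k-1})
+F'[\widehat\phi_{k-1}](\phi-\widehat\phi_{k-1})\big)+\alpha_k\|\phi\|_{H^s}^2\big].
\end{equation}

The main results of \cite{DH}, Theorems 6 and 7, bound the expected Bregman
distance to the true solution by $\mathcal O(\Lambda(n^{-1/2}))$. They assume a
variational source condition with index function $\Lambda$ and, for
\eqref{eq:Newton}, a tangential cone condition. These assumptions are checked in
\cite{DH} for $T=\infty$ and a small set $\frakB$, and the form of $\Lambda$ under
classical smoothness conditions is left open. Finite observation times are
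studied only numerically. Tenbrinck, Uesseler, Wacker \& Wirth \cite{TUWW}
recently took up the time-dependent problem for particles that can be tracked.
Their rates remain conditional on a cone condition, of which they prove a weaker
form.

Recovering a coefficient from $u_T$ is an inverse problem with final
overdetermination, see Isakov \cite{Isakov}. For zeroth order coefficients,
generic local well-posedness was obtained from Fredholm theory by Choulli \&
Yamamoto \cite{CY}, and stability at large times by Zhang, Zhang \& Zhou
\cite{ZZZ}. Our treatment of one snapshot adapts these two ideas. Inference of a
potential from several snapshots was studied by Hashimoto, Gifford \& Jaakkola
\cite{HGJ}. Lavenant et al.\ \cite{LZKS} showed that a gradient diffusion is
determined by its marginals on a time interval. Guan et al.\ \cite{Guan} also
identify a constant diffusivity, and they give a uniqueness result for three
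marginals. Further recent work on identification and estimation from time
marginals includes \cite{MO,Nakano,NM,Ident}. We are not aware of a nonparametric
global uniqueness theorem for two snapshots at prescribed times, or of minimax
rates for one or two snapshots at finite times.

We will prove that for a true potential $\phi^\dag$ of Sobolev smoothness
$\beta\in[s,2s]$, in the sense of \eqref{eq:smooth} below,
\begin{equation}\label{eq:rate}
\E\|\widehat\phi-\phi^\dag\|_{H^r}^2\le C\,n^{-\frac{2(\beta-r)}{2\beta+d}},
\qquad 0\le r\le s,
\end{equation}
and that this is the minimax rate (Theorems \ref{thm:main} and \ref{thm:lower}).
For two snapshots the set $\frakB$ in \eqref{eq:Tikh} may be an arbitrarily large
ball, the times are arbitrary, and $\phi^\dag$ ranges over an open and dense set.
For one snapshot every $\phi^\dag$ is admitted, globally if $T$ is large and
locally if $T$ avoids a discrete set. We also find the index function, which is
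$\Lambda(t)=Ct^{1-s/\beta}$. Inserting it in \cite{DH} gives
$n^{-(\beta-s)/(2\beta)}$ for $r=s$. The exponent in \eqref{eq:rate} is larger by
the factor $4\beta/(2\beta+d)$.

The main new idea is that limited smoothness of $\phi^\dag$ helps to identify it.
If two potentials produce the same two snapshots, then Bochner's formula (see
\cite{BGL}) forces a certain second order derivative of $\phi^\dag$ to be smoother
than expected, and a generic potential has no such derivative. This resembles the
use of true roughness in rough path theory \cite{FS}. The step from stability to
rates uses known methods. Interpolation of the noise term appears in
\cite{NGW,Sprung,WSH,WH}, the Newton recursion is modeled on \cite{HW}, and for
$T=\infty$ the estimator \eqref{eq:Tikh} is essentially the penalized log-density
estimator of Silverman \cite{Silverman}.

Section \ref{sec:FP} contains the uniqueness and stability theorems. Section
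\ref{sec:general} derives risk bounds from stability for general operators. In
Section \ref{sec:drift} we combine the two, prove the lower bound, and treat
unknown initial distributions.

\section{The time-dependent Fokker-Planck equation}\label{sec:FP}

Let $D$ be connected with smooth boundary, and let $a$ be smooth and positive
definite on $\overline D$. After a dilation, $\overline D\subset(-\pi,\pi)^d$. We
write $\|\cdot\|_r$ for the norm of $H^r=H^r(D)$, and the subscript $\diamond$
denotes functions with mean zero. We fix an integer $s>d/2+2$ and a real number
$s'\in(d/2+2,s)$. The ball
\[
\frakB_R:=\{\phi\in H^s_\diamond:\|\phi\|_s\le R\}
\]
carries the topology of $H^{s'}$, in which it is compact. The set $\calP$ of
probability measures on $\overline D$ carries the weak topology. We use freely that
$H^p$ is an algebra for $p>d/2$, on which smooth functions act smoothly, and that
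its elements are multipliers of $H^r$ for $0\le r\le p$. For interpolation and
elliptic regularity we refer to \cite{LM}. Positive constants $c,C$ may change from
line to line.

Set
\[
\Gamma(f,g):=a\nabla f\cdot\nabla g,\qquad L_0f:=\Div(a\nabla f),\qquad
L_\phi f:=L_0f+\Gamma(\phi,f).
\]
On $H^2_N:=\{f\in H^2:a\nabla f\cdot\mathbf n=0\}$ the operator $L_\phi$ is
self-adjoint in $L^2(e^\phi dx)$. It has compact resolvent and form domain $H^1$,
its kernel consists of the constants, and it generates a Markov semigroup
$P_t^\phi$. For a finite signed measure $\nu$ the solution $u_t=u_t^{\phi,\nu}$ of
\eqref{eq:FP} is given by $\int\chi u_t\,dx=\int P_t^\phi\chi\,d\nu$. The function
$\rho_t^{\phi,\nu}:=e^{-\phi}u_t^{\phi,\nu}$ solves $\partial_t\rho=L_\phi\rho$,
and the stationary density is $\pi_\phi:=e^\phi/\int e^\phi dx$. The first lemma
shows in particular that $\rho_t$ and all its time derivatives are one order
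smoother than $\phi$.

\begin{lemma}\label{lem:reg}
Let $p>d/2+2$.
\begin{enumerate}
\item The maps $(t,\phi)\mapsto P_t^\phi\in\calL(L^2,H^{p+1})$ and
$(t,\phi)\mapsto\rho_t^{\phi,\nu}\in H^{p+1}$ extend holomorphically to
$\{\operatorname{Re}t>0\}\times H^p(D;\mathbb C)$. They and their derivatives are
bounded for $t$ in compact sets, $\phi$ in bounded sets and $\nu$ of total
variation at most $1$.
\item For $t>0$ the map $(\phi,\nu)\mapsto u_t^{\phi,\nu}$ is continuous from
$\frakB_R\times\calP$ to $H^{s'}$, and $u_t^{\phi,\nu}\ge c>0$ on this set.
\item If $\phi\in H^s$, $t>0$, $v_0\in L^2$, and $P^\phi_tv_0$ vanishes on a ball
$O\subset D$, then $v_0=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For complex $\phi$ in a bounded set, $\Gamma(\phi,\cdot)$ is uniformly bounded
from $H^1$ to $L^2$. By a Neumann series, $L_\phi$ satisfies uniform resolvent
estimates in shifted sectors of any half-angle less than $\pi$. The Dunford
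integral then shows that $P_t^\phi\in\calL(L^2)$ is holomorphic in $(t,\phi)$ and
bounded on the stated sets. For $0\le r\le p-1$ the operator $\Gamma(\phi,\cdot)$
maps $H^{r+1}$ to $H^r$. By elliptic regularity for $L_0$ and a fixed large
$\lambda$, the operator $\lambda-L_\phi:H^{r+2}\cap H^2_N\to H^r$ therefore has a
uniformly bounded inverse, which is holomorphic in $\phi$. The claim for $P_t^\phi$
follows from
\[
P_t^\phi=(\lambda-L_\phi)^{-m}(\lambda-\partial_t)^mP_t^\phi,\qquad 2m\ge p+1,
\]
and Cauchy's estimates. The claim for $\rho$ follows from
\begin{equation}\label{eq:rho}
\rho_t^{\phi,\nu}=P_{t/2}^\phi\big(e^{-\phi}(P_{t/2}^\phi)^\top\nu\big),
\end{equation}
where $\top$ denotes the transpose of $P^\phi_{t/2}:L^2\to C(\overline D)$.

(ii) This last operator is compact, so its transpose maps weakly convergent
sequences in $\calP$ to convergent sequences in $L^2$. Continuity follows from
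\eqref{eq:rho} and (i) with $p=s'$. The function $\rho$ is a nonnegative classical
solution with $\int e^\phi\rho_t\,dx=1$. By the strong maximum principle and Hopf's
lemma it is positive on $\overline D$. The uniform bound follows by compactness.

(iii) As $L_\phi$ is local, all derivatives
$\partial_t^kP_t^\phi v_0=L_\phi^kP_t^\phi v_0$ vanish on $O$ at the given time.
By analyticity $P_t^\phi v_0=0$ on $O$ for all $t>0$. Letting $t\to\infty$ we see,
one eigenvalue after the other, that each eigenprojection of $v_0$ vanishes on $O$.
By unique continuation for second order elliptic equations \cite{Aronszajn} it
vanishes on $D$.
\end{proof}

For stability estimates we assume that for some $\theta\in[0,1)$ the initial
distributions satisfy
\begin{equation}\label{eq:nu}
\|\nu\|_{-\theta}:=\sup\Big\{\int\chi\,d\nu:\ \chi\in C^1(\overline D),\
\|\chi\|_\theta\le1\Big\}<\infty .
\end{equation}
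This holds for all square integrable densities. For $d=1$ it holds for all
$\nu\in\calP$, including the point mass used in the simulations of \cite{DH}.

\begin{lemma}\label{lem:secant}
Let $T\in(0,\infty)$ and let $\nu$ be a signed measure with \eqref{eq:nu}. There
are operators $S_{\phi,\phi'}\in\calL(L^2)$, continuous in norm with respect to
$(\phi,\phi')\in\frakB_R^2$, such that
\begin{equation}\label{eq:secant}
u_T^{\phi',\nu}-u_T^{\phi,\nu}=S_{\phi,\phi'}(\phi'-\phi),\qquad
\|S_{\phi,\phi'}\|\le C\|\nu\|_{-\theta}.
\end{equation}
The constant is locally uniform in $T$, and $S_{\phi,\phi}$ extends the Fr\'echet
derivative of $\phi\mapsto u_T^{\phi,\nu}$. If $\nu\in\calP$ and $\phi\in H^\beta$
with $\beta\ge s$, then $S_{\phi,\phi}$ is a Fredholm operator of index $0$ both on
$L^2$ and on $H^\beta$, and the two kernels coincide.
\end{lemma}

\begin{proof}
Write $u'_t=u_t^{\phi',\nu}$, $P_t=P_t^\phi$ and $\psi=\phi'-\phi$. For
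$\chi\in H^2_N$ we differentiate $\int u_t'P_{T-t}\chi\,dx$ in $t$ and integrate by
parts:
\[
\int\chi\,(u_T'-u_T)\,dx=\int_0^T\!\!\int u_t'\,\Gamma(\psi,P_{T-t}\chi)\,dx\,dt
=-\int\psi\int_0^T\Div(u_t'a\nabla P_{T-t}\chi)\,dt\,dx .
\]
We have $\Div(u'a\nabla v)=u'L_\phi v+a(\nabla u'-u'\nabla\phi)\cdot\nabla v$ and
$\int_0^TL_\phi P_{T-t}\chi\,dt=P_T\chi-\chi$. Hence the identity in
\eqref{eq:secant} holds for the operator with adjoint
\begin{equation}\label{eq:adjoint}
\begin{split}
S_{\phi,\phi'}^*&=u_T'(I-P_T)-\int_0^TG_t\,dt,\\
G_t&:=\big[(u_t'-u_T')L_\phi+a(\nabla u_t'-u_t'\nabla\phi)\cdot\nabla\big]P_{T-t}.
\end{split}
\end{equation}
Normalize $\|\nu\|_{-\theta}=1$. For $t\le T$ the spectral theorem gives
$\|L_\phi P_t\|_{L^2\to L^2}\le C/t$ and $\|P_t\|_{L^2\to H^r}\le Ct^{-r/2}$ for
$0\le r\le1$. By \eqref{eq:rho}, $\|u_t'\|_1\le Ct^{-(1+\theta)/2}$.

For $t\le T/2$ the operator $P_{T-t}$ is uniformly bounded from $L^2$ to
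$C^2(\overline D)$, so $\|G_t\|\le Ct^{-(1+\theta)/2}$. For $t\ge T/2$,
Lemma \ref{lem:reg} with initial value $u'_{T/4}$ gives $\|u_t'\|_{C^1}\le C$ and
$\|u_t'-u_T'\|_\infty\le C(T-t)$, so $\|G_t\|\le C(T-t)^{-1/2}$. Both bounds are
integrable. By Lemma \ref{lem:reg} with $p=s'$, each $G_t$ with $0<t<T$ is compact
on $L^2$ and norm continuous in $(t,\phi,\phi')$. This proves the bound, and the
continuity by dominated convergence. The statement on the derivative follows.

Let $\nu\in\calP$. By \eqref{eq:adjoint}, $S_{\phi,\phi}$ is a compact perturbation
on $L^2$ of multiplication by the positive function $u_T$. The same is true on
$H^\beta$, since
$S_{\phi,\phi}\psi=u_T\psi+e^\phi(\partial_\phi\rho_T)\psi$ and
$\partial_\phi\rho_T$ maps $H^\beta$ boundedly to $H^{\beta+1}$. So both indices
vanish. As $H^\beta$ is dense in $L^2$, the codimension of the range in $L^2$ is at
most that in $H^\beta$. The same inequality then holds for the dimensions of the
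kernels. The kernel in $L^2$ contains the one in $H^\beta$, so they are equal.
\end{proof}

From now on $F'[\phi]$ also denotes the extension to $L^2$. For $T=\infty$ we have
$F'[\phi]\psi=\pi_\phi(\psi-\int\pi_\phi\psi\,dx)$, and the conclusions of the lemma
hold with $S_{\phi,\phi'}=\int_0^1F'[\phi+t(\phi'-\phi)]\,dt$.

We now introduce the potentials for which two snapshots suffice. We write
$A:\nabla^2\phi=\sum_{i,j}A_{ij}\partial_i\partial_j\phi$.

\begin{definition}
A function $\phi$ is \emph{rough of order} $\beta\ge s$ if $\phi\in H^\beta$ and
$A=0$ is the only symmetric matrix field with entries in $H^\beta$ such that
$A:\nabla^2\phi\in H^{\beta-1}$. It is \emph{rough} if it is rough of some order.
\end{definition}

For $d=1$ this means that $\phi$ belongs to $H^\beta$, but to $H^{\beta+1}$ on no
subinterval. The order $\beta$ may be as large as we like. Adding a smooth function
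preserves roughness.

\begin{lemma}\label{lem:gauss}
Let $\beta\ge s$ and $\beta<\gamma-d/2<\beta+1$. Let $\zeta_k$ be standard complex
Gaussian variables, independent except for $\zeta_{-k}=\overline{\zeta_k}$. Then
$g=\sum_{k\in\mathbb Z^d\setminus\{0\}}|k|^{-\gamma}\zeta_ke^{ik\cdot x}$ is almost
surely rough of order $\beta$ on $D$.
\end{lemma}

\begin{proof}
Clearly $g\in H^\beta$ almost surely. We first work on the torus. Put
$p=\gamma-d/2-2\in(0,\beta-1)$ and
$b_j(v)^2:=2^{2jp}\sum_{2^j\le|k|<2^{j+1}}|\widehat v_k|^2$. Let
$A=\sum_lA_le^{il\cdot x}$ be a trigonometric polynomial with symmetric matrix
coefficients. For large $|k|$ the $k$th Fourier coefficient of $A:\nabla^2g$ is
\[
-\sum_l(k-l)^\top A_l(k-l)\,|k-l|^{-\gamma}\zeta_{k-l}.
\]
By convergence of Riemann sums, the expectation of $b_j(A:\nabla^2g)^2$ tends to
\[
I(A):=\sum_l\int_{1\le|\xi|<2}|\xi^\top A_l\xi|^2|\xi|^{-2\gamma}\,d\xi .
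\]
Its variance is $\mathcal O(2^{-jd})$, since it is a sum of $\mathcal O(2^{jd})$
terms of variance $\mathcal O(2^{-2jd})$, each independent of all but boundedly
many others. By the Borel-Cantelli lemma, almost surely
\begin{equation}\label{eq:lln}
\lim_{j\to\infty}b_j(A:\nabla^2g)^2=I(A)
\end{equation}
for all such $A$ with rational coefficients.

Constant matrices $A$ show that $\nabla^2g$ lies in the Besov space
$B^p_{2,\infty}$, which is normed by $|\widehat v_0|+\sup_jb_j(v)$. This is an
interpolation space between $L^2$ and $H^\beta$, so
$\sup_jb_j(A:\nabla^2g)\le C(g)\|A\|_\beta$. By density, \eqref{eq:lln} holds
simultaneously for all periodic symmetric $A\in H^\beta$. If
$A:\nabla^2g\in H^{\beta-1}$, the limit is $0$ because $p<\beta-1$. Then $I(A)=0$
and hence $A=0$. For a field $A$ on $D$ apply this to $\chi A$ with arbitrary
$\chi\in C_c^\infty(D)$.
\end{proof}

In the next lemma $L_\phi$ is understood as a differential expression.

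\begin{lemma}\label{lem:bochner}
Let $\phi$ be rough of order $\beta$. Suppose that
\[
f,\ g,\ \Gamma(f,g)\in H^{\beta+1}\qquad\text{and}\qquad L_\phi f,\ L_\phi g\in H^\beta .
\]
Then $|\nabla f|\,|\nabla g|=0$ everywhere in $D$.
\end{lemma}

\begin{proof}
Let $\equiv$ denote equality modulo the algebra $H^{\beta-1}$. It contains
$\nabla\phi$ and all derivatives of $f$ and $g$ up to order two. By the product
rule,
\[
0\equiv L_0\Gamma(f,g)\equiv\Gamma(L_0f,g)+\Gamma(f,L_0g).
\]
Since $L_0f=L_\phi f-\Gamma(\phi,f)$ and $L_\phi f\in H^\beta$,
\[
\Gamma(L_0f,g)\equiv-\Gamma(\Gamma(\phi,f),g)
\equiv-(a\nabla f)^\top\,\nabla^2\phi\;(a\nabla g).
\]
The same holds with $f$ and $g$ interchanged. Thus $A:\nabla^2\phi\equiv0$ for
\[
A:=(a\nabla f)(a\nabla g)^\top+(a\nabla g)(a\nabla f)^\top\in H^\beta ,
\]
and roughness gives $A=0$. The symmetrized product of two nonzero vectors is
nonzero.
\end{proof}

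\begin{theorem}\label{thm:unique}
Let $\phi\in H^s_\diamond$ be rough, and let $u_j=u_{T_j}^{\phi,\nu_j}$ with
$T_j\in(0,\infty)$ and $\nu_j\in\calP$ for $j=1,2$. Assume that $u_1\ne u_2$.
\begin{enumerate}
\item If $u_j=u_{T_j'}^{\phi',\nu_j'}$ for $j=1,2$ with some
$\phi'\in H^s_\diamond$, $T_j'\in(0,\infty)$ and $\nu_j'\in\calP$, then
$\phi'=\phi$.
\item If $\nu_1,\nu_2$ satisfy \eqref{eq:nu}, then $F'[\phi]$ is injective on
$L^2_\diamond$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta$ be the order of $\phi$. For $t$ near $0$ put
$\ell_j:=\ln\rho_{T_j+t}^{\phi,\nu_j}$ and $w:=\ell_2-\ell_1$. By
Lemma \ref{lem:reg} these are smooth functions of $t$ with values in $H^{\beta+1}$.
They satisfy
\begin{equation}\label{eq:log}
\partial_t\ell_j=L_\phi\ell_j+\Gamma(\ell_j,\ell_j),\qquad
\partial_tw=L_0w+\Gamma(\phi+\ell_1+\ell_2,w).
\end{equation}
In particular $L_\phi\ell_j\in H^\beta$ and $L_\phi w\in H^\beta$. All expressions
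below are evaluated at $t=0$, where $w=\ln(u_2/u_1)$.

The set $\{\nabla w\ne0\}$ is dense in $D$. Otherwise $e^{-\phi}(u_2-cu_1)$ would
vanish on a ball for some constant $c$. This function lies in the range of
$P_t^\phi$ for small $t>0$, so Lemma \ref{lem:reg}(iii) would give $u_2=cu_1$.
Integration would give $c=1$, which is excluded. By Lemma \ref{lem:bochner}, a
function $\psi$ is therefore constant as soon as
\begin{equation}\label{eq:three}
\psi\in H^{\beta+1},\qquad L_\phi\psi\in H^\beta,\qquad\Gamma(\psi,w)\in H^{\beta+1}.
\end{equation}

(i) Define $\ell_j'$ and $w'$ from the primed data and let $\psi:=\phi'-\phi$.
Equality of the snapshots means that $\ell_j'=\ell_j-\psi$, and hence $w'=w$. If
$\phi'\in H^p$ with $s\le p\le\beta$, then $\ell_1'\in H^{p+1}$, and so
$\phi'=\phi+\ell_1-\ell_1'\in H^{\min(p+1,\beta)}$. After finitely many steps we
get $\phi'\in H^\beta$. Thus the primed functions have the same regularity as the
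unprimed ones. It follows that $\psi=\ell_1-\ell_1'\in H^{\beta+1}$ and
\[
L_\phi\psi=L_\phi\ell_1-L_{\phi'}\ell_1'+\Gamma(\psi,\ell_1')\in H^\beta .
\]
Finally $\phi'+\ell_1'+\ell_2'=\phi+\ell_1+\ell_2-\psi$. Subtracting the two
versions of the second equation in \eqref{eq:log} gives
\[
\Gamma(\psi,w)=\partial_tw-\partial_tw'\in H^{\beta+1}.
\]
So \eqref{eq:three} holds. As $\psi$ has mean zero, $\psi=0$.

(ii) Let $F'[\phi]\psi=0$ with $\psi\in L^2_\diamond$. Then $\psi\in H^\beta$ by
Lemma \ref{lem:secant}. Replace $\phi$ by $\phi+\varepsilon\psi$, and denote the
derivative at $\varepsilon=0$ by a dot. By Lemma \ref{lem:reg} the $\ell_j$ are
smooth functions of $(t,\varepsilon)$ with values in $H^{\beta+1}$. From
$\dot u_j=0$ we get $\dot\ell_j=-\psi$ and $\dot w=0$. In particular
$\psi\in H^{\beta+1}$. Differentiating \eqref{eq:log} yields
\[
\partial_t\dot\ell_1=-L_\phi\psi-\Gamma(\psi,\ell_1),\qquad
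\partial_t\dot w=-\Gamma(\psi,w).
\]
The left hand sides belong to $H^{\beta+1}$. So \eqref{eq:three} holds again, and
$\psi=0$.
\end{proof}

\begin{remark}
Multiplying $a$ by an unknown constant $\kappa>0$ only rescales time, so part (i)
still determines $\phi$. If $u_1\neq u_2$ are marginals of one process and
$T_2-T_1$ is known, then $\kappa$ is determined as well, because the norm of
$P_t^\phi(e^{-\phi}u_1)$ in $L^2(e^\phi dx)$ is strictly decreasing in $t$. Thus for
rough potentials two marginals identify both the drift and the noise level.
\end{remark}

Let $\frakB\subset\frakB_R$ be closed. We call $\phi^\dag\in\frakB$ \emph{regular
in} $\frakB$ if $F'[\phi^\dag]$ is injective on $L^2_\diamond$ and
$F(\phi)\ne F(\phi^\dag)$ for all other $\phi\in\frakB$.

\begin{theorem}\label{thm:stab}
Let $R>0$, and let the initial distributions satisfy \eqref{eq:nu}.
\begin{enumerate}
\item If $\phi^\dag$ is regular in $\frakB$, it has a neighborhood $U$ in $\frakB$
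consisting of regular potentials such that
\begin{equation}\label{eq:stab}
\|\phi'-\phi\|_0\le C\|F(\phi')-F(\phi)\|_0\qquad\text{for all }\phi\in U,\ \phi'\in\frakB .
\end{equation}
\item For two snapshots, every rough $\phi^\dag\in\frakB_R$ is regular in
$\frakB_R$.
\item For one snapshot there is $T_0<\infty$ such that for $T\in[T_0,\infty]$ every
$\phi^\dag\in\frakB_R$ is regular in $\frakB_R$.
\item For one snapshot and every $\phi^\dag\in\frakB_R$ there is a bounded set
$\Sigma(\phi^\dag,\nu)$ without accumulation points in $(0,\infty)$ such that, for
$T\notin\Sigma(\phi^\dag,\nu)$, the potential $\phi^\dag$ is regular in some closed
neighborhood of $\phi^\dag$ in $\frakB_R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The operator $F'[\phi^\dag]$ is injective on $L^2_\diamond$ and its first
component is Fredholm. Hence it is bounded below on $L^2_\diamond$. By
Lemma \ref{lem:secant} the operators $S_{\phi,\phi'}$, taken componentwise, are
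uniformly bounded below for $\phi,\phi'$ in an open neighborhood $V$ of $\phi^\dag$
in $\frakB_R$. This gives \eqref{eq:stab} on $V\times V$. On the compact set
$\frakB\setminus V$ we have $\|F(\phi')-F(\phi^\dag)\|_0\ge2\varepsilon$ for some
$\varepsilon>0$. As $\frakB$ is bounded, we can take
$U=\{\phi\in V\cap\frakB:\|F(\phi)-F(\phi^\dag)\|_0<\varepsilon\}$.

(ii) If the two snapshots of $\phi^\dag$ differ, this is Theorem \ref{thm:unique}.
Suppose that they coincide. If $T_1=T_2$, then $\nu_1-\nu_2$ annihilates all
eigenfunctions of $L_{\phi^\dag}$. Their span is dense in $H^1$, so $\nu_1=\nu_2$
by \eqref{eq:nu}, which is excluded. Hence $\nu_1=\nu_2$ and $T_1<T_2$. A fixed
point of $P^\phi_{T_2-T_1}$ is constant, so $u_1=\pi_\phi$ for every $\phi$ with
these snapshots. This determines $\phi$, and the previous argument gives
$\nu_1=\pi_{\phi^\dag}$. Now $G_t=0$ in \eqref{eq:adjoint}. So the first component
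of $F'[\phi^\dag]$ is the symmetric operator $\pi_{\phi^\dag}(I-P_{T_1})$, whose
kernel consists of the constants.

(iii) Let $\phi,\phi'\in\frakB_{R+1}$ and $\psi=\phi'-\phi$. Write
$Qv=u_1^{\phi,v}$ and $Q'v=u_1^{\phi',v}$ for the solution operators at time $1$.
By Poincar\'e's inequality there is $\lambda=\lambda(R)>0$ such that $Q$ contracts
functions of mean zero by the factor $e^{-\lambda}$ in $L^2(e^{-\phi}dx)$, and
likewise for $Q'$. The functions
$e_T:=(u_T^{\phi',\nu}-u_T^{\phi,\nu})-(\pi_{\phi'}-\pi_\phi)$ have mean zero and
satisfy
\[
e_T=Qe_{T-1}+(Q'-Q)\big(u_{T-1}^{\phi',\nu}-\pi_{\phi'}\big),\qquad T\ge2 .
\]
By \eqref{eq:secant} the last term has norm at most $Ce^{-\lambda T}\|\psi\|_0$,
and $\|e_T\|_0\le C\|\psi\|_0$ for $T\in[1,2]$. Iterating in $L^2(e^{-\phi}dx)$
gives $\|e_T\|_0\le CTe^{-\lambda T}\|\psi\|_0$. On the other hand,
\[
\|\psi\|_0\le\|\ln\pi_{\phi'}-\ln\pi_\phi\|_0\le C\|\pi_{\phi'}-\pi_\phi\|_0 .
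\]
So for large $T$ the inequality \eqref{eq:stab} holds on all of $\frakB_{R+1}^2$.
Letting $\phi'\to\phi$ along lines and using density, we see that $F'[\phi]$ is
bounded below on $L^2_\diamond$ for $\phi\in\frakB_R$.

(iv) The derivative $F'[\phi^\dag]$ maps into functions of mean zero. By
Lemmas \ref{lem:reg} and \ref{lem:secant} it is a Fredholm operator of index $0$
on $H^s_\diamond$ that depends holomorphically on $T$ in a connected complex
neighborhood of $(0,\infty)$. By (iii) it is invertible for $T\ge T_0$. By the
analytic Fredholm theorem \cite[Section XI.8]{GGK} it is then invertible outside a
set without accumulation points in this neighborhood. For the remaining $T$ it is
injective on $L^2_\diamond$ by Lemma \ref{lem:secant}. Take any closed neighborhood
contained in the set $V$ from the proof of (i).
\end{proof}

\section{General convergence results for stable problems with i.i.d.\ sample data}
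\label{sec:general}

Let $\langle f,h\rangle_s=\sum_{|m|\le s}\int\partial^mf\,\partial^mh\,dx$, and let
$B$ be the positive self-adjoint operator in $L^2$ with domain $H^s$ and
$\|Bf\|_0=\|f\|_s$. Then $B1=1$. By elliptic regularity the eigenfunctions of $B$
are smooth on $\overline D$, and $H^{2s}_0\subset\dom B^2\subset H^{2s}$. We put
$\X_\beta:=L^2_\diamond\cap\dom B^{\beta/s}$ with norm $\|B^{\beta/s}\cdot\|_0$. By
interpolation, $\X_\beta=H^\beta_\diamond$ for $0\le\beta\le s$ and
$\X_\beta\subset H^\beta$ for $s<\beta\le2s$. As usual for Sobolev penalties,
membership in $\X_\beta$ involves natural boundary conditions in the second range.

Throughout this section we assume the following.
\begin{itemize}
\item $\frakB\subset\frakB_R$ is closed and convex, and $F:\frakB\to(H^s)^J$ is
Lipschitz continuous with respect to the $H^s$ norms. Its components are
probability densities with a uniform positive lower bound.
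\item The true solution $\phi^\dag\in\frakB$ satisfies
\begin{equation}\label{eq:smooth}
\|\phi^\dag\|_{\X_\beta}\le M\qquad\text{for some }\beta\in[s,2s].
\end{equation}
\item With $u^\dag:=F(\phi^\dag)$ we have
$\|\phi-\phi^\dag\|_0\le C\|F(\phi)-u^\dag\|_0$ for all $\phi\in\frakB$.
\item $\Phi_n^j$ is the empirical measure of $n$ independent observations with
density $u_j^\dag$.
\end{itemize}
Estimators are understood to be measurable selections of minimizers. We set
\begin{equation}\label{eq:K}
K:=n^{1/(2\beta+d)},\qquad\alpha:=K^{-2s},\qquad\text{so that}\qquad
\alpha^{\beta/s}=K^{-2\beta}=K^d/n .
\end{equation}

\subsubsection*{A moment inequality.}

\begin{lemma}\label{lem:noise}
There is a random variable $Z$ with $\E Z^2\le CK^d/n$ and the following property.
Given $c_0,C_0>0$, there are $c,C>0$ such that
\[
c\|v-u^\dag\|_0^2-N\le\calS(v)-\calS(u^\dag)\le C\|v-u^\dag\|_0^2+N,\qquad
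N:=\varepsilon\alpha\|v-u^\dag\|_s^2+\frac C\varepsilon Z^2,
\]
for all $\varepsilon\in(0,1]$ and all $v$ with $v_j\ge c_0$ and $\|v\|_s\le C_0$.
\end{lemma}

\begin{proof}
It suffices to consider $J=1$. Let
$\xi_k=\int e^{ik\cdot x}(d\Phi_n-u^\dag dx)$ and
\[
Z^2:=\sum_{k\in\mathbb Z^d}(1+|k|/K)^{-2s}|\xi_k|^2 .
\]
The moment bound follows from $\E|\xi_k|^2\le1/n$ and $2s>d$. There is an extension
operator from $D$ to the torus which is bounded both in $L^2$ and in $H^s$. The
Cauchy-Schwarz inequality for the Fourier series of the extension gives
\begin{equation}\label{eq:cs}
\Big|\int\varphi\,(d\Phi_n-u^\dag dx)\Big|
\le CZ\big(\|\varphi\|_0+K^{-s}\|\varphi\|_s\big),\qquad\varphi\in H^s.
\end{equation}
With $\KL(u;v)=\int(v-u-u\ln(v/u))\,dx$ we have
\[
\calS(v)-\calS(u^\dag)=\KL(u^\dag+\tau;v+\tau)-\int\varphi\,(d\Phi_n-u^\dag dx),
\qquad\varphi=\ln\frac{v+\tau}{u^\dag+\tau}.
\]
By Taylor's formula the first term lies between two positive multiples of
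$\|v-u^\dag\|_0^2$. The function $\varphi$ is the product of $v-u^\dag$ and
$\int_0^1(\tau+u^\dag+t(v-u^\dag))^{-1}dt$, and the second factor is bounded in
$H^s$. So $\|\varphi\|_r\le C\|v-u^\dag\|_r$ for $r=0,s$. Now apply \eqref{eq:cs}
and Young's inequality.
\end{proof}

\subsubsection*{Convergence rate results.}

For $\delta>0$ let $\calE_\delta(h):=\|h\|_0^2+\delta\|h\|_s^2$. Since
$x^\vartheta\le1+x$ for $x\ge0$ and $\vartheta\in[0,1]$, we have
$\|B^\vartheta h\|_0^2\le\delta^{-\vartheta}\calE_\delta(h)$. Together with
$\langle\phi^\dag,h\rangle_s=\langle B^{\beta/s}\phi^\dag,B^{2-\beta/s}h\rangle_0$
this yields
\begin{equation}\label{eq:interp}
\|h\|_r^2\le C\delta^{-r/s}\calE_\delta(h)\quad(0\le r\le s),\qquad
\delta|\langle\phi^\dag,h\rangle_s|\le M\delta^{\beta/(2s)}\calE_\delta(h)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:tikh}
With $\alpha$ from \eqref{eq:K}, any estimator \eqref{eq:Tikh} satisfies
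\eqref{eq:rate}.
\end{proposition}

\begin{proof}
Let $h=\widehat\phi_\alpha-\phi^\dag$. Comparison with $\phi^\dag$ in
\eqref{eq:Tikh} gives
\[
\calS(F(\widehat\phi_\alpha))-\calS(u^\dag)+\alpha\|h\|_s^2
\le-2\alpha\langle\phi^\dag,h\rangle_s .
\]
By Lemma \ref{lem:noise}, stability, Lipschitz continuity and \eqref{eq:interp},
\[
c\|h\|_0^2+\alpha\|h\|_s^2\le2M\alpha^{\beta/(2s)}\calE_\alpha(h)^{1/2}
+C\varepsilon\alpha\|h\|_s^2+CZ^2/\varepsilon .
\]
For a small fixed $\varepsilon$ this implies
$\calE_\alpha(h)\le C(\alpha^{\beta/s}+Z^2)$. Take expectations and use
\eqref{eq:K} and \eqref{eq:interp}.
\end{proof}

For the Newton method let $\widehat\phi_0\in\frakB$, $\alpha_0\ge1$,
$\alpha_k\to0$ and $1\le\alpha_{k-1}/\alpha_k\le q$. We stop at the last index
$k_*$ with $\alpha_{k_*}\ge\alpha$.

\begin{proposition}\label{prop:newton}
Suppose in addition that for $\phi,\phi'\in\frakB$ the operators
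$F'[\phi]:H^s\to(H^s)^J$ are uniformly bounded, that the functions
$F(\phi)+F'[\phi](\phi'-\phi)$ have a uniform positive lower bound, and that
\begin{equation}\label{eq:tcc}
\|F(\phi')-F(\phi)-F'[\phi](\phi'-\phi)\|_0\le\eta\|\phi'-\phi\|_0 .
\end{equation}
If $\eta$ is small enough in terms of $q$ and the other constants, then
$\widehat\phi_{k_*}$ satisfies \eqref{eq:rate}.
\end{proposition}

\begin{proof}
Let $h_k=\widehat\phi_k-\phi^\dag$ and $E_k=\calE_{\alpha_k}(h_k)$. For
$1\le k\le k_*$ let $v$ and $v^\dag$ be the values at $\widehat\phi_k$ and at
$\phi^\dag$ of the linearization of $F$ around $\widehat\phi_{k-1}$. Then
\begin{gather*}
\|v^\dag-u^\dag\|_0\le\eta\|h_{k-1}\|_0,\qquad
\|v-u^\dag\|_0\ge(c-\eta)\|h_k\|_0-\eta\|h_{k-1}\|_0,\\
\|v^\dag-u^\dag\|_s+\|v-u^\dag\|_s\le C(\|h_k\|_s+\|h_{k-1}\|_s).
\end{gather*}
Minimality gives
$\calS(v)-\calS(v^\dag)+\alpha_k\|h_k\|_s^2\le-2\alpha_k\langle\phi^\dag,h_k\rangle_s$.
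We apply Lemma \ref{lem:noise} to $v$ and $v^\dag$ and use
$\alpha\le\alpha_k\le\alpha_{k-1}$. For small $\eta$ and $\varepsilon$ we obtain, as
in the previous proof,
\[
E_k\le C_1(\eta^2+\varepsilon)E_{k-1}+C\alpha_k^{\beta/s}+CZ^2/\varepsilon ,
\]
with $C_1$ independent of $\eta$ and $\varepsilon$. Let $\eta$ and $\varepsilon$ be
so small that $C_1(\eta^2+\varepsilon)q^2\le1/2$. Since $\beta/s\le2$ and $E_0$ is
bounded, induction gives $E_k\le C(\alpha_k^{\beta/s}+Z^2)$. The claim follows from
$\alpha\le\alpha_{k_*}\le q\alpha$ and \eqref{eq:interp}.
\end{proof}

\section{Convergence and optimality of the drift estimator}\label{sec:drift}

We return to the snapshot operator. The following is our main result.

\begin{theorem}\label{thm:main}
Let $s>d/2+2$ be an integer, $\beta\in[s,2s]$ and $R>0$. Let the initial
distributions satisfy \eqref{eq:nu}, let $\phi^\dag\in\frakB_R\cap\X_\beta$, and put
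$\alpha=n^{-2s/(2\beta+d)}$. Then the estimator \eqref{eq:Tikh} exists and satisfies
\[
\E\|\widehat\phi_\alpha-\phi^\dag\|_r^2\le Cn^{-\frac{2(\beta-r)}{2\beta+d}}
\quad(0\le r\le s),\qquad
\E\|a\nabla\widehat\phi_\alpha-\mu^\dag\|_0^2\le Cn^{-\frac{2(\beta-1)}{2\beta+d}}
\]
in each of the following cases.
\begin{enumerate}
\item There are two snapshots at arbitrary times, $\frakB=\frakB_R$, and
$\phi^\dag$ is regular in $\frakB_R$. These $\phi^\dag$ include all rough ones, and
they form an open and dense subset of $\frakB_R\cap\X_\beta$ in the norm of
$\X_\beta$.
\item There is one snapshot, $T\in[T_0,\infty]$, and $\frakB=\frakB_R$.
\item There is one snapshot, $T\notin\Sigma(\phi^\dag,\nu)$, and
$\frakB\subset\frakB_R$ is a closed convex set of sufficiently small $H^s$-diameter
containing $\phi^\dag$.
\end{enumerate}
In all three cases the Newton estimator $\widehat\phi_{k_*}$ satisfies the same
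bounds if $\frakB$ is chosen as in (iii). The constant $C$ is uniform over true
potentials in an $\X_\beta$-neighborhood of $\phi^\dag$ in $\frakB$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reg}, $F$ is Lipschitz continuous in $H^s$ and bounded below on
$\frakB_R$. The functional in \eqref{eq:Tikh} is lower semicontinuous on the compact
set $\frakB$, so it has minimizers, which can be selected measurably. Theorem
\ref{thm:stab} provides the stability estimate, locally uniformly in $\phi^\dag$.
Hence Proposition \ref{prop:tikh} applies. The bound for the drift is the case
$r=1$.

The derivatives $F'[\phi]$ are uniformly bounded in $H^s$ by Lemma \ref{lem:reg}.
If $\frakB$ is small, the linearizations are therefore uniformly close to $u^\dag$
and bounded below, and the Newton iterates exist. The left hand side of
\eqref{eq:tcc} equals $\|(S_{\phi,\phi'}-S_{\phi,\phi})(\phi'-\phi)\|_0$. By
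Lemma \ref{lem:secant}, $\eta$ tends to $0$ with the diameter of $\frakB$, while the
other constants stay fixed. So Proposition \ref{prop:newton} applies.

In (i), openness and the statement on rough potentials are part of Theorem
\ref{thm:stab}. It remains to show density. Let $g$ be rough of order $\beta$, as in
Lemma \ref{lem:gauss}, and let $\chi\in C^\infty(\R^d)$ be positive in $D$ and zero
elsewhere. Multiplication by $\chi$ is bounded on $L^2$ and maps $H^{2s}$ to
$H_0^{2s}\subset\dom B^2$. By interpolation $\chi g\in\dom B^{\beta/s}$. Since
$A:\nabla^2(\chi g)-\chi A:\nabla^2g\in H^{\beta-1}$, the function $\chi g$ is rough.
Subtracting its mean gives a rough $g_0\in\X_\beta$. The functions
$\phi_1+\varepsilon g_0$, with $\varepsilon\neq0$ and $\phi_1$ a finite sum of
eigenfunctions of $B$ with mean zero, are rough and dense in $\X_\beta$. Finally,
$\frakB_R\cap\X_\beta$ is the closure of its interior in $\X_\beta$.
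\end{proof}

\begin{remark}
In these cases the source condition of \cite{DH} holds with an explicit index
function. Let $\beta>s$ and $h=\phi-\phi^\dag$. Then
\[
2|\langle\phi^\dag,h\rangle_s|\le2M\|h\|_0^{\beta/s-1}\|h\|_s^{2-\beta/s}
\le\tfrac12\|h\|_s^2+C\|h\|_0^{2-2s/\beta}.
\]
With \eqref{eq:stab} we obtain, for all $\phi\in\frakB$,
\[
\tfrac12\|\phi-\phi^\dag\|_s^2\le\|\phi\|_s^2-\|\phi^\dag\|_s^2
+C\Big(\sum_j\KL(u_j^\dag+\tau;F_j(\phi)+\tau)\Big)^{1-s/\beta}.
\]
Moreover, \eqref{eq:stab} and \eqref{eq:tcc} give the $L^2$ tangential cone condition
near $\phi^\dag$ with an arbitrarily small constant.
\end{remark}

The rates cannot be improved on any open set of potentials.

\begin{theorem}\label{thm:lower}
Consider either design, with arbitrary times and initial distributions satisfying
\eqref{eq:nu}. Let $\beta\in[s,2s]$, $\phi_0\in\X_\beta$, $\varepsilon>0$ and
$r\in\{0,1,\dots,s\}$. Then for large $n$
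\[
\inf_{\widetilde\phi}\ \sup_{\|\phi-\phi_0\|_{\X_\beta}\le\varepsilon}
\E_\phi\|\widetilde\phi-\phi\|_r^2\ge c\,n^{-\frac{2(\beta-r)}{2\beta+d}},
\]
where the infimum is over all estimators. The bound with $r=1$ also holds for the
squared $L^2$ error of any estimator of the drift.
\end{theorem}

\begin{proof}
Let $K$ be as in \eqref{eq:K}, and let $g\ne0$ be smooth with mean zero and support
in the open unit ball. Choose disjoint balls in $D$ of radius $1/K$ with centers
$x_1,\dots,x_m$, where $cK^d\le m\le CK^d$. For $\omega\in\{0,1\}^m$ put
\[
\psi_\omega:=\varepsilon_1K^{-\beta}\sum_{i=1}^m\omega_i\,g(K(\cdot-x_i)).
\]
Then $\|\psi_\omega\|_0\le C\varepsilon_1K^{-\beta}$ and
$\|B^2\psi_\omega\|_0\le C\varepsilon_1K^{2s-\beta}$. By interpolation
$\|\psi_\omega\|_{\X_\beta}\le\varepsilon$ if $\varepsilon_1$ is small. The
Varshamov-Gilbert lemma \cite[Lemma 2.9]{Tsybakov} gives a set $\Omega\ni0$ of more
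than $2^{m/8}$ vectors with mutual Hamming distances at least $m/8$. For distinct
$\omega,\omega'\in\Omega$,
\[
\|\psi_\omega-\psi_{\omega'}\|_r^2\ge c\varepsilon_1^2K^{2r-2\beta},\qquad
\|a\nabla(\psi_\omega-\psi_{\omega'})\|_0^2\ge c\varepsilon_1^2K^{2-2\beta}.
\]
By Lemma \ref{lem:reg}(ii) and \eqref{eq:secant}, the Kullback-Leibler divergence
between the laws of the data under $\phi_0+\psi_\omega$ and under $\phi_0$ is at
most
\[
Cn\|F(\phi_0+\psi_\omega)-F(\phi_0)\|_0^2\le Cn\varepsilon_1^2K^{-2\beta}
\le C\varepsilon_1^2\ln|\Omega| .
\]
For small $\varepsilon_1$, Fano's lemma \cite[Theorem 2.5]{Tsybakov} shows that
every estimator errs by at least half the separation, with probability bounded away
from $0$, under one of these potentials.
\end{proof}

Theorem \ref{thm:unique} does not use knowledge of the initial distribution. This
allows us to estimate it together with the drift, and to drop \eqref{eq:nu}.

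\begin{corollary}
Let $\phi^\dag\in\frakB_R$ be rough. Suppose that snapshots are sampled at times
$0<T_1<T_2$ from a process with unknown initial distribution $\nu^\dag\in\calP$, and
that $T_2-T_1\notin\Sigma(\phi^\dag,u_1^\dag)$. Put
$F(\phi,\nu)=(u_{T_1}^{\phi,\nu},u_{T_2}^{\phi,\nu})$, and let
$(\widehat\phi,\widehat\nu)$ minimize
$\calS(F(\phi,\nu))+n^{-2s/(2s+d)}\|\phi\|_s^2$ over $\frakB_R\times\calP$. Then
$\widehat\phi$ satisfies \eqref{eq:rate} with $\beta=s$.
\end{corollary}

\begin{proof}
Minimizers exist by Lemma \ref{lem:reg}(ii). We apply Theorem \ref{thm:stab}(iv)
and (i) with initial density $u_1^\dag$ and time $T_2-T_1$. For $\phi$ in an open
neighborhood $V$ of $\phi^\dag$ and all $\nu\in\calP$ we get
\[
\|\phi-\phi^\dag\|_0\le C\big\|u_{T_2-T_1}^{\phi,u_1^\dag}-u_2^\dag\big\|_0
\le C\|F(\phi,\nu)-u^\dag\|_0 .
\]
The second step uses that the solution operator of \eqref{eq:FP} is bounded on
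$L^2$. On the compact set $(\frakB_R\setminus V)\times\calP$ the right hand side is
continuous and has no zero. This follows from Theorem \ref{thm:unique} if
$u_1^\dag\ne u_2^\dag$. If $u_1^\dag=u_2^\dag$, a zero would force
$\pi_\phi=u_1^\dag=\pi_{\phi^\dag}$. Hence
$\|\phi-\phi^\dag\|_0\le C\|F(\phi,\nu)-u^\dag\|_0$ on all of $\frakB_R\times\calP$.

The values of $F$ are bounded in $H^s$ and bounded below. Minimality and
Lemma \ref{lem:noise} with $\beta=s$ and $\varepsilon=1$ give
$\|F(\widehat\phi,\widehat\nu)-u^\dag\|_0^2\le C(\alpha+Z^2)$. Thus
$\E\,\calE_\alpha(\widehat\phi-\phi^\dag)\le C\alpha$, and \eqref{eq:interp}
completes the proof.
\end{proof}

\section{Conclusions}

For gradient drifts, the conditional bound $\mathcal O(\Lambda(n^{-1/2}))$ of
\cite{DH} can be replaced by the explicit minimax rate, and the population need not
be near equilibrium. With two snapshots the Tikhonov estimator requires neither a
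good initial guess nor a restriction on the observation times, provided the true
potential avoids a closed nowhere dense set. That set contains no rough potential.

We have not shown that a single snapshot at an intermediate time determines the
drift globally, and we do not know whether the exceptional set for two snapshots is
empty. The result for the Newton method is local, as in \cite{DH}, and our parameter
choice uses the smoothness $\beta$. Drifts that are not gradients remain to be
studied.

\end{document}
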